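# Dual Methods and the Existence of Optimal Contracts with Persistent Shocks and Utility Unbounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive methods for hidden information problems rule out one lie at a time. This paper asks whether the plans they produce are incentive compatible. Private taste shocks follow a finite, full-support Markov chain. Utility is bounded above, is unbounded below and has nonincreasing absolute risk aversion. With equal discounting, the dual recursion gives the correct value and a unique plan at every interior dual state. But that plan can reward an agent who lies forever, and then no optimal contract exists. For a utilitarian principal, non-existence occurs in every such model once a suitable rare shock is added, even if she is more patient than the agent. With equal discounting, it also occurs on sufficiently wide Tauchen grids for any stationary lognormal AR(1) with positive autocorrelation. With two shocks and equal discounting, optimal contracts exist at all interior dual states if and only if an explicit series diverges.

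*JEL codes:* C61, D82, D86.

*Keywords:* Dynamic Contracts, Duality, Persistent Private Information, Existence.

## 1 Introduction

Recursive formulations of hidden information problems replace incentive compatibility with one-shot constraints: no single lie followed by truth-telling is profitable. Messner, Pavoni, and Sleet (2012), henceforth MPS, attach multipliers to these constraints and study the resulting dual Bellman operator. They treat Markov shocks with bounded utility and, in an appendix, i.i.d. shocks with utility unbounded below. Applications usually call for both persistence and unbounded utility. This paper shows that the combination can defeat the method, even when the Bellman equation is solved exactly.

The reason is that the recursion may deter a false claim of need with a punishment that falls due when the claims stop. The punishment grows at the rate of interest, so postponing it once brings no gain. Postponing it forever does. There are four results, all for finite full-support chains and for the utility functions described in the abstract. The first three assume equal discounting.

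First, the recursion gets the value right (Theorem 1). At any interior dual state, bounded and fully incentive compatible contracts approach its value. An optimal contract exists exactly when the recursion's unique plan passes a test that involves only the dual policy.

Second, the plan can fail this test badly (Theorem 2). Under an explicit inequality on primitives, always claiming the highest need beats truth-telling in the utilitarian problem. High autocorrelation is not required. The inequality holds after one rare, large shock is added to any model, including an i.i.d. one. It also holds on wide grids for lognormal AR(1) shocks with any autocorrelation in $(0,1)$. In both cases the liar's payoff approaches the supremum of utility.

Third, the boundary is exact with two shocks (Theorem 3). Let $\ell=1-Q(1,2)/Q(2,2)$, where $Q$ is the transition matrix and shock 2 is high need. With discount factor $\delta$ and constant relative risk aversion $\gamma>1$, optimal contracts exist at all interior dual states if and only if

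$$\ell\le\delta^{\gamma/(\gamma-1)}.$$

The theorem gives the corresponding criterion for every utility function in the class. With more shocks it gives separate conditions for existence and for non-existence, and these do not coincide.

Fourth, a more patient principal does not remove the problem (Theorem 4).

Section 2 gives an example and Section 3 the model. Section 4 derives the dual recursion and compares values. Section 5 contains the main results and Section 6 applies them. Appendix A collects supporting proofs, and Appendix B treats the patient principal.

### 1.1 Related literature

The model descends from Green (1987), Thomas and Worrall (1990) and Atkeson and Lucas (1992). Fernandes and Phelan (2000) give its primal recursion under persistence. Multiplier methods are developed by Marcet and Marimon (2019), MPS, Pavoni, Sleet, and Messner (2018) and Shen, Kübler, and Zhou (2026). The failure studied here involves no duality gap and no multiplicity of plans, so it affects the primal recursion too.

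It is classical that a strategy immune to one-shot deviations need not be optimal when payoffs are unbounded below (Strauch, 1966). Contracting papers therefore impose transversality or regularity conditions. Bloedel, Krishna, and Leukhina (2025) prove immiseration with persistent shocks under such conditions. Bloedel, Krishna, and Strulovici (2023) show that the tail term matters when verifying incentives in the diffusion model of Williams (2011). Loch-Temzelides (2026) obtains existence and bounded approximations in continuous time, with utility bounded below. The contribution here is to determine from primitives when the *optimizer* of the finite-state model violates transversality.

Non-attainment with unbounded punishments recalls Mirrlees (1999). His argument needs unbounded likelihood ratios, whereas one-period likelihood ratios here are bounded. The factor $\ell$ is the counterpart of the rate at which distortions decay in Battaglini (2005). The idea of drawing conclusions from the feasibility of dual weights is taken from Section 7.1 of MPS.

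## 2 A Simple Example

An agent has period utility $-\theta/c$ and privately observes $\theta\in\{1,3\}$. High need arrives with probability $0.01$ and persists with probability $0.91$. The first shock is drawn from the stationary distribution. The principal maximizes $E\sum_t0.96^{t-1}(-\theta_t/c_t-c_t)$.

Consider slightly raising consumption after $t$ consecutive high reports. To preserve incentives, attach to each of those reports a fine that just removes the low type's gain. Fines can be collected in the distant future, when types have mixed, and collecting them saves resources. At date $t$ the high type keeps a net gain proportional to $3-1=2$. At each earlier date he keeps the fraction $\ell=1-0.01/0.91$ of his expected gain. The marginal resource cost of utility is $c_t^2$. This suggests that an optimum must satisfy

$$c_t^2\ge2\ell^{t-1}\quad\text{after $t$ consecutive high reports.}$$

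Proposition 3 proves this bound. It implies that always reporting high need yields expected utility above $-24.5$, while truth-telling yields less than $-26.6$ (Example 3). Lying is worth more than eight percent of lifetime consumption, although every one-shot constraint holds.

## 3 Hidden information problems

Shocks $s_t$ lie in $\mathbb S=\{1,\dots,S\}$, $S\ge2$, and carry tastes $0<\theta_1<\dots<\theta_S$. The first shock has a full-support distribution $P$. Later shocks follow a transition matrix $Q$ with smallest entry $\underline q>0$. The agent's payoff is $E\sum_{t\ge1}\delta^{t-1}\theta_{s_t}v(c_t)$, where $\delta\in(0,1)$. Consumption has shadow price $\psi>0$. Until Appendix B the principal also discounts at $\delta$.

**Assumption 1.** *The function $v$ is a continuously differentiable, increasing and strictly concave bijection from $(\underline c,\infty)$ onto $(-\infty,0)$, where $\underline c\ge-\infty$. The function $\log(-v)$ is convex.*

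Nonincreasing absolute risk aversion implies the last condition, since it makes $v'$, and hence $-v(c)=\int_0^\infty v'(c+x)\,dx$, log-convex.

It is convenient to work with disutility $z=-v(c)>0$ and its cost $k(z)=\psi v^{-1}(-z)$. The function $k$ is decreasing and strictly convex, $k(0+)=\infty$, and $k(e^u)$ is convex in $u$. Hence $-k'$ is a bijection of $(0,\infty)$. Its inverse $\zeta$ satisfies

$$\zeta(\rho)\text{ is decreasing},\qquad\rho\,\zeta(\rho)\text{ is nondecreasing},\tag{1}$$

and for all $z,z'>0$,

$$k(z)\ge k(z')-z'|k'(z')|\log(z/z').\tag{2}$$

For CRRA utility with $\gamma>1$, $\zeta(\rho)$ is proportional to $\rho^{-p}$ with $p=1-1/\gamma$. For CARA utility the same holds with $p=1$. The CARA case includes hidden income, with shock $S$ the lowest income.

A *plan* assigns $z(h)>0$ to each non-empty finite history of reports $h$. Write $hs$ for $h$ followed by $s$, and $z_t$ for the date $t$ value along the path under consideration. A *reporting strategy* maps histories of true shocks to current reports.

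**Definition 1.** A plan is a *contract* if, for each first shock, truth-telling has finite expected discounted disutility and no reporting strategy has less.

**Definition 2.** A *recursive plan* is a plan $z$ together with promises $Z(h)\in(0,\infty)$ such that, for all reports $r,s$ and all possibly empty $h$,

$$Z(hs)=\theta_sz(hs)+\delta w_s(hs)\le\theta_sz(hr)+\delta w_s(hr),\tag{3}$$

where $w_s(h):=\sum_{s'}Q(s,s')Z(hs')$.

Because $Q$ has full support, contracts have the following *concatenation property*. A plan is a contract if and only if its continuations after the first report are contracts and its truthful disutilities satisfy (3) at date 1. In particular, every contract is a recursive plan. Both classes are closed under sums and positive multiples.

Let $Z_0=(Z(s))_{s\in\mathbb S}$. Given weights $\mu\in\mathbb R^S$, the principal minimizes the loss

$$J=\langle\mu,Z_0\rangle+E\sum_{t\ge1}\delta^{t-1}k(z_t).\tag{4}$$

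Promises are at least as large as truthful disutilities, so (2) ensures that $J\in(-\infty,\infty]$. The *utilitarian problem* has $\mu=P$. Other weights give the perturbed problems of MPS. An *optimal contract* minimizes $J$ over contracts. Let $J^*(P,\mu)$ be the infimum of $J$ over recursive plans.

Call $\mu$ *admissible* if, for some $c>0$, every recursive plan has $\langle\mu,Z_0\rangle\ge c\max_sZ(s)$. These are the interior points of the set on which $J^*(P,\cdot)$ is finite. Indeed, finiteness at admissible weights is shown below, while a recursive plan with $\langle\mu,Z_0\rangle<0$ can be scaled up and added to a constant plan to drive $J$ to $-\infty$.

Put $\Gamma=\theta_S/\theta_1$. The *spread* of a positive vector is its largest entry divided by its smallest. The matrix $Q$ is *monotone* if its rows increase in first-order stochastic dominance.

**Lemma 1.** *In any recursive plan, each vector $(Z(hs))_s$ has spread at most $\Gamma$, and each $w(h)$ has spread at most $\Gamma':=1+(1-\underline q)(\Gamma-1)<\Gamma$. If $Q$ is monotone, $Z(hs)$ is nondecreasing in $s$.*

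**Lemma 2.** *There are a bounded contract $z^\circ\ge1$ and a $\kappa>0$ such that every inequality in (3) with $r\ne s$ has slack at least $\kappa$.*

*Proof of Lemmas 1 and 2.* See Appendix A. ∎

By Lemma 1, all nonzero nonnegative weights are admissible. Below, $C$ denotes a finite constant that does not depend on the date or history and may change from line to line.

**Proposition 1.** *Let $\mu$ be admissible. Then $J^*(P,\mu)$ is finite and is attained by a unique recursive plan $(z^*,Z^*)$. Every minimizing sequence converges to it pointwise. The promises $Z^*$ equal the truthful disutilities of $z^*$, and for all $h$,*

$$\max_sZ^*(hs)\le C\max_sz^*(hs).\tag{5}$$

*Proof.* See Appendix A. ∎

Thus $z^*$ also solves the problem as MPS pose it, with one-shot constraints imposed on actual continuation payoffs.

## 4 The dual recursion

### 4.1 Weights

Let $\phi(\rho)=\inf_{z>0}\{\rho z+k(z)\}$ and treat weights as row vectors. Up to sign and normalization, the dual Bellman equation of MPS is

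$$J^*(P,\mu)=\max_{(\sigma^r)}\sum_rP(r)\Big[\phi(\langle\sigma^r,\theta\rangle)+\delta J^*\big(Q(r,\cdot),\sigma^rQ\big)\Big].\tag{6}$$

The maximum is over vectors $\sigma^r\in\mathbb R^S$ such that $\sum_rP(r)\sigma^r=\mu$ and $\sigma^r_s\le0$ for $s\neq r$. The number $-P(r)\sigma^r_s$ is the multiplier on the constraint that type $s$ not report $r$.

**Proposition 2.** *Let $\mu$ be admissible. Equation (6) holds at $(P,\mu)$ and at every state reached by successively choosing maximizers. Any such choices give vectors $\sigma(h)$ with the following properties, where $r$ is the last report in $h$ and $\rho(h):=\langle\sigma(h),\theta\rangle$.*

*(i) $\sigma_s(h)\le0$ for $s\ne r$, and*

$$\sum_sP(s)\sigma(s)=\mu,\qquad\sum_sQ(r,s)\sigma(hs)=\sigma(h)Q.\tag{7}$$

*(ii) $\rho(h)>0$ and $z^*(h)=\zeta(\rho(h))$.*

*(iii) If $s\neq r$ and $\sigma_s(h)<0$, the constraint that deters type $s$ from making the last report in $h$ binds.*

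*(iv) The continuation of $(z^*,Z^*)$ after $h$ attains $J^*(Q(r,\cdot),\sigma(h)Q)$.*

*Proof.* See Appendix A. ∎

So the dual method generates exactly one plan, $z^*$. Iterating (7) from a history $h$ of length $t$ gives

$$E[\rho_{t+j}\mid h]=\langle\sigma(h),Q^j\theta\rangle.\tag{8}$$

Define the *own weight* $a(h)=\sigma_r(h)$ and the *total weight* $m(h)=\sum_s\sigma_s(h)$. The left side of (8) is positive, and $Q^j\theta$ converges to a positive constant vector. Therefore

$$0\le m(h)\le a(h),\qquad0<\rho(h)\le\theta_Sa(h),\qquad\sum_sQ(r,s)m(hs)=m(h).\tag{9}$$

In the rest of the main text, $w$ refers to $(z^*,Z^*)$ and $\bar w=\max_sw_s$.

**Lemma 3.** *If $b\ge E[\rho_{t+j}\mid h]$ for all $j\ge1$, then $\langle\sigma(h),w(h)\rangle\le2b\zeta(b)/(1-\delta)$. In particular,*

$$\langle\sigma(h),w(h)\rangle\le Ca(h)z^*(h).\tag{10}$$

*Proof.* See Appendix A. ∎

### 4.2 Values

The next lemma uses Hilbert's projective metric on positive vectors,

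$$d(x,x')=\log\max_s(x_s/x'_s)-\log\min_s(x_s/x'_s).$$

Since $Q$ is strictly positive, there is a $\chi<1$ with $d(Qx,Qx')\le\chi\,d(x,x')$ (Birkhoff, 1957).

**Lemma 4.** *For every recursive plan there are bounded contracts whose vectors $QZ_0'$ are arbitrarily close to $QZ_0$.*

*Proof.* Let $d^*$ be the supremum over recursive plans of the infimum over bounded contracts of $d(QZ_0,QZ_0')$. It is finite by Lemma 1.

Take a recursive plan, with continuation vectors $w(r)$, and any $d'>d^*$. After scaling, there is for each $r$ a bounded contract whose vector $w'(r)$ satisfies $w(r)\le w'(r)\le e^{d'}w(r)$. Offer $S$ options, the $r$-th being $z(r)$ followed by that contract, and assign each type its preferred option. By concatenation the result is a bounded contract. By (3),

$$Z(s)\le Z'(s)=\min_r\{\theta_sz(r)+\delta w_s'(r)\}\le e^{d'}Z(s).$$

Hence $d(QZ_0,QZ_0')\le\chi d'$. It follows that $d^*\le\chi d^*$, so $d^*=0$. Scaling completes the proof. ∎

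Call an infinite sequence of reports, with initial segments $h^t$, an *escape* if

$$\sum_t\delta^tz^*(h^t)<\infty\qquad\text{and}\qquad\liminf_t\,\delta^t\max_sz^*(h^ts)>0.$$

Along an escape, the disutility the agent suffers is summable, while the punishment he keeps avoiding retains its present value. By (5) and full support, the second condition is equivalent to $\liminf_t\delta^t\bar w(h^t)>0$.

**Theorem 1.** *Let Assumption 1 hold and let $\mu$ be admissible.*

*(i) The infimum of $J$ over contracts, or over bounded contracts, equals $J^*(P,\mu)$.*

*(ii) The following are equivalent: an optimal contract exists; $z^*$ is a contract; there is no escape.*

*Proof.* (i) Fix $\lambda>0$, a date $T$ and $\varepsilon\in(0,\lambda\kappa/2)$. Follow $z^*$ through date $T$. After each history $h$ of length $T$, use Lemma 4 to continue with a bounded contract whose vector is within $\varepsilon$ of $w(h)$ in each coordinate. The truthful disutilities of this plan violate the constraints (3) through date $T$ by at most $2\varepsilon$.

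Now add $\lambda z^\circ$. This restores those constraints, and the continuations after $T$ remain contracts. By concatenation the sum is a bounded contract. Since $k$ is decreasing, its loss is at most

$$\langle\mu,Z_0^*\rangle+C\lambda+E\sum_{t\le T}\delta^{t-1}k(z_t^*)+\frac{\delta^Tk(\lambda)}{1-\delta}.$$

Let $T\to\infty$ and then $\lambda\to0$. The reverse inequality holds because contracts are recursive plans.

(ii) The first equivalence follows from (i) and Proposition 1.

Suppose there is an escape. After the truthful history $h^t$, truth-telling has continuation disutility at least $\bar w(h^t)/\Gamma$. Following the escape regardless of shocks has continuation disutility $o(\delta^{-t})$. For large $t$ this is smaller, so $z^*$ is not a contract.

Suppose there is no escape. Along any sequence of reports, (3) gives $\bar w(h^t)\le\theta_Sz^*(h^{t+1})+\delta\bar w(h^{t+1})$. Iterate this inequality. Either the resulting series diverges or the terminal term has lower limit zero. In both cases

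$$\delta^T\bar w(h^T)\le\theta_S\sum_{t>T}\delta^{t-1}z^*(h^t).$$

For any strategy, with random report histories $h^t$, iterating (3) gives

$$Z^*(s)\le E\Big[\sum_{t\le T}\delta^{t-1}\theta_{s_t}z^*(h^t)+\delta^T\bar w(h^T)\,\Big|\,s_1=s\Big].$$

If the strategy has finite expected disutility, the previous bound makes the expectation of the last term vanish as $T\to\infty$. So no strategy improves on $Z^*(s)$. ∎

## 5 Existence

Define

$$\Delta=\theta_S-\theta_{S-1},\qquad\ell=1-\max_{s<S}\frac{Q(s,S)}{Q(S,S)}.$$

The number $\ell$ depends on a likelihood ratio. It can be near one even when $Q(S,S)$ is small. Let $S^t$ denote $t$ consecutive reports of $S$, starting at date 1.

**Proposition 3.** *If $\mu$ is admissible, $\mu_S\ge P(S)$ and $\ell>0$, then $\rho(S^t)\ge\Delta\ell^{t-1}$ for all $t$.*

*Proof.* Write $a_t=a(S^t)$. Reports other than $S$ put nonpositive weight on type $S$, so (7) gives $a_1\ge1$. By (9), the negative entries of $\sigma(S^t)$ have total size at most $a_t$. Using (7) again,

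$$Q(S,S)a_{t+1}\ge(\sigma(S^t)Q)_S\ge a_t\Big[Q(S,S)-\max_{s<S}Q(s,S)\Big].$$

Thus $a_{t+1}\ge\ell a_t$. Finally, $\rho(S^t)\ge a_t\theta_S-a_t\theta_{S-1}$. ∎

**Theorem 2.** *Let Assumption 1 hold, $\mu=P$ and $\ell>\delta$. Put $M=\sup_tE\theta_{s_t}$ and*

$$A=\frac{M\,\zeta(\Delta)}{1-\delta/\ell},\qquad B=\tfrac12\Big(E\sqrt{\theta_{s_1}}\Big)^2\zeta(M).$$

*Under $z^*$, always reporting $S$ has ex ante disutility at most $A$, and truth-telling has ex ante disutility at least $B$. If $A<B$, then $z^*$ is not a contract and no optimal contract exists.*

*Proof.* By Proposition 3 and (1), $z^*(S^t)\le\ell^{1-t}\zeta(\Delta)$. Summing gives the first bound.

By (1), $\zeta(\rho)\ge M\zeta(M)/(M+\rho)$. By (7), $E\rho_1=E\theta_{s_1}\le M$. The Cauchy–Schwarz inequality then gives

$$E[\theta_{s_1}z_1^*]\ge M\zeta(M)\,\frac{\big(E\sqrt{\theta_{s_1}}\big)^2}{M+E\rho_1}\ge B.$$

The last claim follows from Theorem 1. ∎

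Lotteries cannot restore existence. Averaging $z$ over their outcomes preserves incentives and does not raise cost.

The next theorem concerns the whole interior of the dual state space. Define

$$\Sigma(x)=\sum_{t\ge0}\delta^t\zeta(x^t)\ \text{ for }x>0,\qquad\Sigma(x)=\infty\ \text{ for }x\le0.$$

Let $\tau$ be the largest distance between two rows of $Q$ in the norm $\|\cdot\|_1$. Let $\underline\Delta$ be the smallest gap between tastes, and put

$$K=1+\theta_S^2/\underline\Delta^2,\qquad L=(\Gamma+2)K\tau/\underline q.$$

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $Q$ is monotone and $\Sigma(\ell)<\infty$, there is a non-empty open set of admissible weights at which no optimal contract exists.*

*(ii) If $\Sigma(L)=\infty$, and in particular if shocks are i.i.d., an optimal contract exists at every admissible weight.*

*(iii) If $S=2$, an optimal contract exists at every admissible weight if and only if $\Sigma(\ell)=\infty$.*

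*Proof.* (i) Consider the admissible $\mu$ with $\mu_S>P(S)$ and $\sum_s\mu_s<\varepsilon$. They form an open set. By Lemma 1 it contains $e_S-e_1+\frac\varepsilon2P$, where $e_s$ is a unit vector.

By Proposition 3, always reporting $S$ gives type 1 disutility at most $\theta_S\sum_{t\ge0}\delta^t\zeta(\Delta\ell^t)$. This is finite by (1) and does not depend on $\varepsilon$. On the other hand, $\rho(1)\le\theta_1m(1)\le\theta_1\varepsilon/P(1)$. Hence

$$Z^*(1)\ge\theta_1\zeta\big(\theta_1\varepsilon/P(1)\big),$$

which tends to infinity as $\varepsilon\to0$. For small $\varepsilon$, $z^*$ is not a contract.

For (ii) and the sufficiency part of (iii), suppose there is an escape and index variables along it by $t$. Then

$$\sum_t\delta^tz_t^*<\infty,\qquad\liminf_t\,\delta^t\min_sw_{t,s}>0.\tag{11}$$

By Theorem 1 it suffices to reach a contradiction.

(ii) First let $\tau=0$, and let $\bar\theta$ be the mean taste under the common row of $Q$. Then $w_t$ is a constant vector, and (8) equals $b=m_t\bar\theta>0$ for all $j\ge1$. Lemma 3 gives $\bar w_t\le C\zeta(b)$. Also $\rho_{t+1}\le b/\underline q$, so $z^*_{t+1}\ge\underline q\,\zeta(b)$ by (1). Thus $\bar w_t\le Cz^*_{t+1}$, contradicting (11).

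Now let $\tau>0$. By Lemma 1, the entries of $w_t$ differ by at most $\tau\Gamma\min_sw_{t,s}$. Hence

$$\langle\sigma_t,w_t\rangle\ge(m_t-\tau\Gamma a_t)\min_sw_{t,s}.$$

By (10) and (11), $m_t\le\tau(\Gamma+1)a_t$ for large $t$. The vector $\pi=\sigma_tQ$ then satisfies

$$\|\pi\|_1\le m_t+\tau a_t\le\tau(\Gamma+2)a_t.$$

Let $i$ be the report at date $t$, and let $\eta(s,r)=-Q(i,r)\sigma_s(h^tr)\geq0$, $s\ne r$, be the next period's multipliers. Since $\rho$ and $m$ are nonnegative, (7) gives

$$\begin{aligned}0&\le\sum_rQ(i,r)\big[2(\theta_S-\theta_r)\rho(h^tr)+\theta_r^2m(h^tr)\big]\\&=\sum_s\pi_s(2\theta_S\theta_s-\theta_s^2)-\sum_{s\ne r}\eta(s,r)(\theta_s-\theta_r)^2.\end{aligned}$$

Therefore $\sum\eta\le(K-1)\|\pi\|_1$. By (7), $\underline q\,a_{t+1}\le\|\pi\|_1+\sum\eta\le K\|\pi\|_1$. So $a_{t+1}\le La_t$ for large $t$. By (9) and (1), $z^*_t\ge\zeta(L^t)/C$. This contradicts (11) when $\Sigma(L)=\infty$.

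(iii) If $\Sigma(\ell)<\infty$, then $\ell>0$, $Q$ is monotone and (i) applies. Let $\Sigma(\ell)=\infty$. The case $\ell=0$ is covered by (ii), so take $\ell\ne0$.

*Step 1: eventually the report is 2 and type 1's constraint binds.* If the report at date $t$ is 1, then $\rho_t>0$ implies $|\sigma_{t,2}|<a_t/\Gamma$. By Lemma 1,

$$\langle\sigma_t,w_t\rangle\ge(1-\Gamma'/\Gamma)a_tw_{t,1}.$$

If the report is 2 and $\sigma_{t,1}=0$, then $\langle\sigma_t,w_t\rangle=a_tw_{t,2}$. In either case (10) gives $\bar w_t\le Cz_t^*$. By (11) this occurs only finitely often. Proposition 2(iii) then gives, for large $t$,

$$w_t=Q(\theta z^*_{t+1}+\delta w_{t+1}).\tag{12}$$

*Step 2: the ratios $x_t=m_t/a_t$ are summable.* By (12), $\delta^t\min_sw_{t,s}$ is eventually nonincreasing. By Lemma 1, $\delta^tw_t$ is then bounded. Put $D_t=w_{t,2}-w_{t,1}$ and $\lambda=Q(2,2)-Q(1,2)\in(-1,1)$. Equation (12) gives $D_t=\lambda(\Delta z_{t+1}^*+\delta D_{t+1})$, so for large $t$,

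$$\delta^t|D_t|\le\Delta\sum_{j\ge1}|\lambda|^j\delta^{t+j-1}z^*_{t+j}.$$

Thus $\sum_t\delta^t|D_t|<\infty$. Since $\langle\sigma_t,w_t\rangle=m_tw_{t,1}+a_tD_t$, inequality (10) gives $x_t\le(Cz_t^*+|D_t|)/w_{t,1}$. This is summable by (11).

*Step 3: the own weight decays at rate $\ell$.* By (7), for large $t$,

$$Q(2,2)a_{t+1}=Q(2,2)\big[\ell a_t+(1-\ell)m_t\big]+Q(2,1)|\sigma_2(h^t1)|.$$

Moreover $0<\rho(h^t1)=\theta_1m(h^t1)-\Delta|\sigma_2(h^t1)|$ and $Q(2,1)m(h^t1)\le m_t$. Hence

$$a_{t+1}\le(\ell+Cx_t)a_t.$$

If $\ell<0$, this contradicts $a_{t+1}>0$ for large $t$. If $\ell>0$, Step 2 gives $a_t\le C\ell^t$. Then $z_t^*\ge\zeta(\ell^t)/C$ by (9) and (1), contradicting (11). ∎

When $\zeta(\rho)$ is proportional to $\rho^{-p}$, the condition in (iii) is $\ell\le\delta^{1/p}$. For CARA utility it is $\ell\le\delta$. For $v(c)=\log(c/(1+c))$, which is logarithmic near zero, $\Sigma(x)$ is finite for all $x>0$. With this utility and two shocks, any positive autocorrelation causes non-existence at some admissible weights.

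**Discussion of assumptions.** If utility is bounded, one-shot constraints imply full incentive compatibility. Theorem 3(ii) shows that they also suffice at the optimum with i.i.d. shocks. So the two cases considered by MPS are free of the problem, the second under Assumption 1. Utility that is unbounded above, including $\log c$, is not covered here.

## 6 Applications

All three examples concern the utilitarian problem.

**Example 1 (A rare shock).** Take any model satisfying Assumption 1, with shocks $1,\dots,S-1$. Add a shock $S$ with taste $\theta_S=\log(1/\varepsilon)$. It occurs with probability $\varepsilon^2$ at date 1 and after any old shock, and it repeats with probability $\varepsilon$. Conditional on its not occurring, shocks are drawn as before, using row $S-1$ after shock $S$.

Here $\ell=1-\varepsilon$, $M\le\theta_{S-1}+1$ and $E\sqrt{\theta_{s_1}}\ge\sqrt{\theta_1}$. As $\varepsilon\to0$, $\Delta\to\infty$. Thus $A\to0$ while $B$ stays away from zero. By Theorem 2, no optimal contract exists for small $\varepsilon$. Yet every moment of each date's taste converges to its original value. If the original shocks are i.i.d., the rows of the new matrix are within $2\varepsilon$ of each other.

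**Example 2 (Lognormal AR(1) shocks).** Let log tastes have autocorrelation $\varrho\in(0,1)$ and innovations $\epsilon_t\sim N(0,\varsigma^2)$, $\varsigma>0$. Following Tauchen (1986), use the grid $\{jg:|j|\le N\}$. Let the log taste $x_{t+1}$ be the grid point nearest to $\varrho x_t+\epsilon_{t+1}$, starting from $x_0=0$.

**Proposition 4.** *Let Assumption 1 hold. Along any sequence of grids with $g\le1$ and $Ng^2\to\infty$, the disutility of always reporting $S$ under $z^*$ tends to zero, and eventually no optimal contract exists.*

*Proof.* Let $\bar\Phi$ be the standard normal upper tail and $u=((1-\varrho)N-\frac12)g/\varsigma$. Eventually $u>0$, and

$$1-\ell=\frac{\bar\Phi(u+\varrho g/\varsigma)}{\bar\Phi(u)}\le e^{-u\varrho g/\varsigma}\to0.$$

Also $\Delta=e^{Ng}(1-e^{-g})\ge Ng^2/2\to\infty$. Since $|x_{t+1}|\le\varrho|x_t|+|\epsilon_{t+1}|+\frac12$, independence and Jensen's inequality give $M\le(Ee^{|\epsilon_1|+1/2})^{1/(1-\varrho)}$. By symmetry, $E\sqrt{\theta_{s_1}}\ge1$. Apply Theorem 2. ∎

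**Example 3 (The example of Section 2).** The first two examples use a large top shock, but a moderate one can suffice. Here $\zeta(\rho)=\rho^{-1/2}$, $\ell=90/91$, $\Delta=2$ and $P=(0.9,0.1)$. By (7), $E\rho_t=E\theta_{s_t}=1.2$. Proposition 3 bounds the liar's disutility by

$$\frac{1.2}{\sqrt2\,\big(1-0.96\sqrt{91/90}\big)}<24.5.$$

Hölder's inequality gives $E[\theta_{s_t}\rho_t^{-1/2}]\ge(E\theta_{s_t}^{2/3})^{3/2}(E\rho_t)^{-1/2}$. So truthful disutility is at least

$$25\,(0.9+0.1\cdot3^{2/3})^{3/2}/\sqrt{1.2}>26.6.$$

By Theorem 1, no optimal contract exists.

# Appendices

## A Proofs

*Proof of Lemma 1.* Let $R\le1/\underline q$ be the supremum of the spreads of the vectors $w(h)$, and put $R'=\max(\Gamma,R)$. Each vector $\theta z(hr)+\delta w(hr)$ has spread at most $R'$. So does their coordinatewise minimum over $r$, which is $(Z(hs))_s$. Multiplication by $Q$ takes a vector of spread $X$ to one of spread at most $1+(1-\underline q)(X-1)$. Hence $R-1\le(1-\underline q)(R'-1)$. This forces $R'=\Gamma$ and $R\le\Gamma'$.

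Now let $Q$ be monotone, and redefine $R=\sup_h\max_{r\le s}Z(hr)/Z(hs)\in[1,\Gamma]$. For $r\le s$, couple draws from $Q(r,\cdot)$ and $Q(s,\cdot)$ so that the first never exceeds the second. Both equal 1 with probability at least $\underline q$. Therefore

$$w_r(h)\le Rw_s(h)-(R-1)\underline qZ(h1)\le\big[R-(R-1)\underline q/\Gamma\big]w_s(h).$$

The bracket is at least one. Since $\theta_r\le\theta_s$, taking minima over reports in (3) shows that $R$ is at most the bracket. Hence $R=1$. ∎

*Proof of Lemma 2.* The construction is a quadratic scoring rule with delayed payment. Since $Q^j\theta$ converges to a positive constant vector, there is a $j\geq1$ for which the numbers $u_s=\theta_s/(Q^j\theta)_s$ are distinct. After reports $r_1,\dots,r_t$, set

$$z^\circ=C-2u_{r_t}+\delta^{-j}u_{r_{t-j}}^2,$$

omitting the last term when $t\le j$. Choose $C$ so that $z^\circ\ge1$. The expected disutility of any strategy exceeds that of truth-telling by

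$$E\sum_t\delta^{t-1}(Q^j\theta)_{s_t}(u_{r_t}-u_{s_t})^2.$$

This proves the claim with $\kappa=\theta_1\min_{r\ne s}(u_r-u_s)^2$. ∎

*Proof of Proposition 1.* For a recursive plan put $\bar Z=\max_sZ(s)$. Then $E\sum_t\delta^{t-1}z_t\le\bar Z/\theta_1$. By Jensen's inequality, for $T\ge0$,

$$E\sum_{t>T}\delta^{t-1}k(z_t)\ge\frac{\delta^T}{1-\delta}\,k\Big(\frac{(1-\delta)\bar Z}{\theta_1\delta^T}\Big).\tag{13}$$

With $T=0$, admissibility and (2) show that $J$ is bounded below and that $\bar Z$ is bounded along minimizing sequences. Since $Z(hs)\le Z(h)/(\delta\underline q)$, all coordinates are bounded. So every minimizing sequence has a pointwise convergent subsequence, and its limit satisfies (3).

By (2), the right side of (13) is at least $-C(T+1)\delta^T$ along the sequence. Hence the loss of the limit is at most $J^*$. Since $k(0+)=\infty$, the limit is positive, and so it is a minimizer. Strict convexity makes $z^*$ unique.

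To prove (5), fix a minimizer and a history $h$. Let $\Theta=\sum_{j\ge0}\delta^jQ^j\theta$. Let $r$ maximize $Z^*(hs)/\Theta_s$ over $s$, with maximum $\bar z$. Replace the plan at and after $hr$ by the constant $\bar z$. Type $r$ keeps the promise $Z^*(hr)$, and any type $s$ who reports $r$ gets $\bar z\Theta_s\ge Z^*(hs)$. So the result is a recursive plan with the same $Z_0$.

In the original plan, the discounted average of $z^*$ strictly after $hr$ is at most $\Gamma\bar z/\delta$. Optimality and Jensen's inequality give

$$k(z^*(hr))+\frac\delta{1-\delta}k(\Gamma\bar z/\delta)\le\frac{k(\bar z)}{1-\delta}.$$

Apply (2) with $z'=\bar z$ to both terms on the left. This yields $z^*(hr)\ge(\delta/\Gamma)^{\delta/(1-\delta)}\bar z$, which proves (5).

By (5) and full support, $\delta^tEZ^*_t\le C\delta^tEz^*_t\to0$. The same holds conditional on any history. Iterating the equality in (3) shows that $Z^*$ is the truthful disutility of $z^*$. So the minimizer is unique, and every minimizing sequence converges to it. ∎

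*Proof of Proposition 2.* A convex program with finitely many inequality constraints, a finite value and a strictly feasible point has a dual optimum with the same value (Luenberger, 1969, Section 8.6). Any primal optimum then minimizes the Lagrangian at any dual optimum, with complementary slackness.

Apply this to the date 1 inequalities in (3). The variables are the numbers $z(r)>0$ and one finite-cost recursive continuation for each $r$. Lemma 2 supplies a strictly feasible point. Given multipliers $\eta(s,r)\ge0$, define

$$P(r)\sigma_s^r=-\eta(s,r)\quad(s\ne r),\qquad P(r)\sigma_r^r=\mu_r+\sum_{r'\ne r}\eta(r,r').$$

This maps multipliers onto the feasible set in (6). The Lagrangian equals

$$\sum_rP(r)\big[\langle\sigma^r,\theta\rangle z(r)+k(z(r))+\delta J_r\big],$$

where $J_r$ is the loss of the continuation after $r$ under the distribution $Q(r,\cdot)$ and the weights $\sigma^rQ$. Its terms can be minimized separately. This gives (6), the condition $-k'(z^*(r))=\langle\sigma^r,\theta\rangle$, complementary slackness and the optimality of each continuation. Each continuation is a minimizer with finite loss, so the argument repeats. ∎

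*Proof of Lemma 3.* Mix the continuation after $h$ with the constant plan $z\equiv1$. By Proposition 2(iv), the right derivative of the loss at mixing weight zero is nonnegative. Convexity and monotone convergence allow differentiation term by term, giving

$$\sum_{j\ge1}\delta^{j-1}\langle\sigma(h),Q^j\theta\rangle-\langle\sigma(h),w(h)\rangle+\sum_{j\ge1}\delta^{j-1}E[\rho_{t+j}(z^*_{t+j}-1)\mid h]\ge0.$$

By (8),

$$\langle\sigma(h),w(h)\rangle\le\sum_{j\ge1}\delta^{j-1}E[\rho_{t+j}\zeta(\rho_{t+j})\mid h].$$

By (1), $\rho\zeta(\rho)\le(\rho+b)\zeta(b)$, which gives the first claim. For (10), take $b=\theta_Sa(h)$ and note that $\zeta(b)\le z^*(h)$ by (9). ∎

## B An Extension

As in MPS and Farhi and Werning (2007), let the principal have discount factor $\beta\in(\delta,1)$. She minimizes

$$J_\beta=E\sum_t\beta^{t-1}\big[\theta_{s_t}z_t+k(z_t)\big].$$

A *one-shot plan* is a plan whose truthful disutilities are finite and satisfy (3).

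**Theorem 4.** *Let Assumption 1 hold and $\beta\in(\delta,1)$. In Example 1, for all small $\varepsilon$, $J_\beta$ has a unique minimizer over one-shot plans. That minimizer is not a contract, and $J_\beta$ has no minimizer over contracts.*

*Proof.* By (2), $\theta_sz+k(z)\ge\theta_1z/2-C$. Hence $E\sum_t\beta^{t-1}z_t$ is bounded along a minimizing sequence. Since $\delta<\beta$, truthful disutilities converge along pointwise convergent subsequences. Fatou's lemma gives a minimizer over one-shot plans, and strict convexity gives uniqueness.

Now let $z$ minimize $J_\beta$ over either one-shot plans or contracts. It suffices to show that always reporting $S$ beats truth-telling under $z$.

Both classes are convex, contain $z^\circ$ and have the concatenation property. So the proof of Proposition 2 applies to the losses $\langle\nu,Z_0\rangle+J_\beta$, starting from $\nu=0$. It gives vectors $\sigma^0(h)$ and continuation weights $\alpha\sigma^0(h)Q$, where $\alpha=\delta/\beta$. If $h$ ends in $r$, put $\sigma(h)=e_r+\sigma^0(h)$. Then $\sigma_s(h)\le0$ for $s\ne r$, $\rho(h)=\langle\sigma(h),\theta\rangle>0$, $z(h)=\zeta(\rho(h))$, and

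$$\sum_sP(s)\sigma(s)=P,\qquad\sum_sQ(r,s)\sigma(hs)=\big[(1-\alpha)e_r+\alpha\sigma(h)\big]Q.\tag{14}$$

Along $S^t$, let $a_t$ be the own weight and $n_t$ the total size of the other entries. Put $b_t=1-\alpha+\alpha a_t$. The vector $Q\theta$ has spread at most $\Lambda=(\theta_{S-1}+1)/\theta_1$. Taking the inner product of the second equation in (14) with $\theta$ gives $\alpha n_t\le\Lambda b_t$. The $S$-th coordinate of the same equation gives $\varepsilon a_{t+1}\ge\varepsilon b_t-\varepsilon^2\alpha n_t$. Hence

$$a_{t+1}\ge(1-\Lambda\varepsilon)(1-\alpha+\alpha a_t).$$

Take $\varepsilon$ so small that $(1-\Lambda\varepsilon)(1-\alpha/2)\ge\frac12$. Since $a_1\ge1$, induction gives $a_t\ge\frac12$, and so $b_t\le2a_t$. For small $\varepsilon$ and all $t$,

$$\rho(S^t)\ge a_t\big(\theta_S-2\Lambda\theta_{S-1}/\alpha\big)\ge\theta_S/4.$$

The liar's disutility is therefore at most $M\zeta(\theta_S/4)/(1-\delta)$, which tends to zero with $\varepsilon$. The bound $B$ in Theorem 2 uses only $E\rho_1=E\theta_{s_1}$, which holds by (14). So truthful disutility stays away from zero. ∎

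Equality of the two infima, proved in Theorem 1 for $\beta=\delta$, is not established here for $\beta>\delta$.

## References

Atkeson, A. and R. Lucas (1992). On efficient distribution with private information. *Review of Economic Studies 59*, 427–453.

Battaglini, M. (2005). Long-term contracting with Markovian consumers. *American Economic Review 95*, 637–658.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society 85*, 219–227.

Bloedel, A., R. V. Krishna, and O. Leukhina (2025). Insurance and inequality with persistent private information. *Econometrica 93*, 821–857.

Bloedel, A., R. V. Krishna, and B. Strulovici (2023). Persistent private information revisited. Working paper.

Farhi, E. and I. Werning (2007). Inequality and social discounting. *Journal of Political Economy 115*, 365–402.

Fernandes, A. and C. Phelan (2000). A recursive formulation for repeated agency with history dependence. *Journal of Economic Theory 91*, 223–247.

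Green, E. (1987). Lending and the smoothing of uninsurable income. In E. Prescott and N. Wallace (Eds.), *Contractual Arrangements for Intertemporal Trade*. University of Minnesota Press.

Loch-Temzelides, T. (2026). Optimal insurance with persistent private information: Welfare and finite-horizon approximation. arXiv:2612.31801.

Luenberger, D. (1969). *Optimization by Vector Space Methods*. Wiley.

Marcet, A. and R. Marimon (2019). Recursive contracts. *Econometrica 87*, 1589–1631.

Messner, M., N. Pavoni, and C. Sleet (2012). Contractive dual methods for incentive problems. IGIER Working Paper 466.

Mirrlees, J. (1999). The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies 66*, 3–21.

Pavoni, N., C. Sleet, and M. Messner (2018). The dual approach to recursive optimization: Theory and examples. *Econometrica 86*, 133–172.

Shen, C., F. Kübler, and Z. Zhou (2026). Recursive contracts in non-convex environments. arXiv:2511.20303.

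Strauch, R. (1966). Negative dynamic programming. *Annals of Mathematical Statistics 37*, 871–890.

Tauchen, G. (1986). Finite state Markov-chain approximations to univariate and vector autoregressions. *Economics Letters 20*, 177–181.

Thomas, J. and T. Worrall (1990). Income fluctuation and asymmetric information: An example of a repeated principal-agent problem. *Journal of Economic Theory 51*, 367–390.

Williams, N. (2011). Persistent private information. *Econometrica 79*, 1233–1275.
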